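\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}

\begin{document}

\begin{center}
{\Large\bf From the quenched chiral logarithm to an exact exponent\\[2mm]
in an instanton liquid with Gaussian overlaps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chiral perturbation theory predicts at one loop that a nonzero topological susceptibility makes the spectral density of the Dirac operator diverge logarithmically. We determine the singularity rigorously in a four-dimensional microscopic model: the quenched Poisson gas of instantons and anti-instantons, of total density $n$ and size $\bar\rho$, with a Gaussian overlap function and independent complex Gaussian color factors. At every density, the number of eigenvalues below $\lambda$ per unit volume is $\lambda^{\alpha+o(1)}$ in the thermodynamic limit. With $\delta=1/(8\pi^2n\bar\rho^4)$, the exponent is $\alpha=1/(1+\delta)$ for $\delta\le1$ and $\alpha=1/(2\sqrt\delta)$ for $\delta\ge1$. In this model Sharpe's sum of leading logarithms therefore gives the exact exponent up to a freezing transition at $\delta=1$. At any nonzero temperature the same quantity is of order $|\log\lambda|^{-3}$. When the color factors are an arbitrary bounded function of independent orientations, we prove at zero temperature that the condensate diverges at least as a power. The proofs start from an axial Ward identity that is special to Gaussian overlaps. No effective Lagrangian is assumed.
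\end{abstract}

\noindent{\it PACS:} 11.30.Rd, 12.38.Lg, 12.39.Fe\\
{\it Keywords:} Dirac spectrum; Quenched chiral logarithm; Topological susceptibility; Instanton liquid; Chiral random matrix theory; Freezing transition

\section{Introduction}

The chiral condensate is determined by the small eigenvalues $i\lambda_k$ of the Euclidean Dirac operator. In a box of volume $V$, its dependence on the valence quark mass and the integrated spectral density are
\begin{equation}
\Sigma(m)=\frac1V\,\E\sum_k\frac1{m+i\lambda_k},\qquad
\cN(\lambda)=\frac1V\,\E\,\#\{k:|\lambda_k|\le\lambda\},
\end{equation}
where $\E$ is the ensemble average. By the Banks--Casher relation \cite{BC}, a finite condensate $\Sigma_0$ corresponds to $\cN(\lambda)\sim2\Sigma_0\lambda/\pi$.

Osborn, Toublan and Verbaarschot \cite{OTV} found that fluctuations of the topological charge spoil this behavior. They worked with the partially quenched chiral Lagrangian \cite{BG}. In the quenched case their one-loop spectral density is
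\begin{equation}\label{oneloop}
\frac{\rho(\lambda)}V=\frac{\Sigma_0}\pi\Big[1-\delta\log\frac{|\lambda|}{\lambda_0}+\cdots\Big],\qquad
\delta=\frac{\chi}{8\pi^2F^4},
\end{equation}
where $\chi$ is the topological susceptibility, $F$ is the pion decay constant and $\lambda_0$ is a cutoff scale. The correction overtakes the leading term as $\lambda\to0$, so (\ref{oneloop}) cannot tell us what happens at the origin. Sharpe \cite{Sharpe} summed the leading logarithms self-consistently, which gives $\Sigma(m)\propto m^{-\delta/(1+\delta)}$. Both calculations assume an effective Lagrangian for a theory that is not unitary, and neither controls the omitted terms.

For actual Dirac matrices the evidence is numerical, and much of it comes from instanton models \cite{DP,SS}. A peak at zero virtuality was seen in \cite{SVprop,OV}. Sharan and Teper \cite{ST1,ST2} found a power divergence for several shapes of the zero modes, the Gaussian among them. Its exponent decreases with the instanton density, and they could not decide whether it vanishes at a finite density. At high temperature a much stronger singularity has been reported on the lattice \cite{AH} and in an instanton-based matrix model \cite{Kovacs}. We know of no earlier proof of a divergence, or of the value of an exponent, for an instanton liquid whose overlaps do not have compact support.

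In this paper we find the exponent in the following model. At zero temperature space-time is a four-dimensional torus of side $L$. At temperature $T>0$ one side has the fixed length $1/T$. The positions $x_i$ of the instantons and $y_j$ of the anti-instantons are independent Poisson processes, each of density $n/2$, so that $\chi=n$. In the space of the would-be zero modes the Dirac operator is
\begin{equation}\label{model}
D=\begin{pmatrix}0&iW\\ iW^\dagger&0\end{pmatrix},\qquad
W_{ij}=g_{ij}\,e^{-{\rm dist}(x_i,y_j)^2/4\bar\rho^2}.
\end{equation}
Except in Theorem \ref{th3}, the color factors $g_{ij}$ are independent standard complex Gaussian variables. For $L\ll\bar\rho$ this is chiral Random Matrix Theory \cite{SV} with a fluctuating topological charge. We study the opposite limit, with $n\bar\rho^4$ fixed and arbitrary.

\begin{theorem}\label{th1}
Let $T=0$, and put
\[
\delta=\frac1{8\pi^2n\bar\rho^4},\qquad
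\alpha=\begin{cases}1/(1+\delta),&\delta\le1,\\ 1/(2\sqrt\delta),&\delta\ge1.\end{cases}
\]
For the model (\ref{model}) with Gaussian color factors,
\[
m\Sigma(m)=m^{\alpha+o(1)}\quad(m\to0),\qquad \cN(\lambda)=\lambda^{\alpha+o(1)}\quad(\lambda\to0),
\]
uniformly in $L\ge m^{-1}$ and $L\ge\lambda^{-2}$, respectively.
\end{theorem}

\begin{theorem}\label{th2}
Let $T>0$. For the model (\ref{model}) with Gaussian color factors there are $c,C>0$, depending on $n,\bar\rho,T$, such that for small $\lambda$ and all $L\ge\lambda^{-2}$
\[
c\,|\log\lambda|^{-3}\le\cN(\lambda)\le C\,|\log\lambda|^{-3}.
\]
\end{theorem}

\begin{theorem}\label{th3}
Let $T=0$ and $g_{ij}=g(\Omega_i,\Omega_j)$ in (\ref{model}). Here the orientations $\Omega$ are independent and identically distributed, and $g$ is any bounded measurable function, for instance $g=1$. There is $c>0$ such that $\Sigma(m)\ge m^{-c}$ for small $m$ and all $L\ge m^{-1}$.
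\end{theorem}

Exact zero modes play no role in Theorems \ref{th1} and \ref{th2}. The matrix $W$ has maximal rank, so their density is $O(V^{-1/2})$. We will see that $n\bar\rho^2$ takes the place of $F^2$, so the $\delta$ of Theorem \ref{th1} is the $\delta$ of (\ref{oneloop}). The one-loop logarithm is thus the first term of a power, the power is present at every density, and Sharpe's exponent is exact precisely for $\delta\le1$.

Several ideas in the proof have a history. Four is the critical dimension for the same reason as in the random field problem \cite{IM,AW}. The two branches of $\alpha$ have the form predicted for two-dimensional Dirac fermions in a random vector potential \cite{LFSG,MDH,HL}. A related effect of vacancies in two-dimensional chiral metals was derived from a sigma model in \cite{Ostrovsky}. Our Ward identity is a counterpart, for determinants, of the Poisson equation that governs Euclidean matching with quadratic cost \cite{CLPS,AST,FM}.

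The paper is organized as follows. Section 2 describes the effect of adding one pseudoparticle, and section 3 derives the Ward identity. The lower bound of Theorem \ref{th1} is proved in section 4, and the upper bound in sections 5 and 6. Theorems \ref{th2} and \ref{th3} are proved in sections 7 and 8, and section 9 contains concluding remarks. Two Gaussian estimates are proved in the appendices.

\section{Adding one Pseudoparticle}

We set $\bar\rho=1$. Let $d$ be the number of large directions, so $d=4$ at $T=0$ and $d=3$ at $T>0$. In the second case we give the time circle unit measure, which multiplies $n$, $\Sigma$ and $\cN$ by $1/T$. Test functions, the distance $|x-y|$ and the balls $B_r$ around the origin refer to the large directions only. The variance $s_{ij}=\E|W_{ij}|^2$ is $e^{-|x_i-y_j|^2/2}$ times a factor in $[c,1]$ that depends only on the time coordinates.

Constants $c,C$ may depend on $n$ and $T$. The mass $m$ is small, all estimates are uniform in $L\ge1/m$, and $\|\cdot\|_p$ is the $L^p(\PP)$ norm. The index $a$ labels pseudoparticles of both kinds, with positions $x_a$ and charges $\gamma_a=\pm1$, and $\gamma_5={\rm diag}(\gamma_a)$. We write
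\[
t=\log\frac1m,\qquad \mu=m\Sigma(m),\qquad \ell=20\sqrt t,\qquad Z(x)=1+\sum_ae^{-|x-x_a|^2/16}.
\]
Notice that $\E e^{Z(x)}\le C$. An event is called {\it overwhelming} if its complement has probability $O(m^k)$ for every $k$.

The propagator $G=(m+D)^{-1}$ has diagonal blocks
\[
G^+=m(m^2+WW^\dagger)^{-1},\qquad G^-=m(m^2+W^\dagger W)^{-1}.
\]
It satisfies $G^\dagger=\gamma_5G\gamma_5$ and $mG^\dagger G=G^+\oplus G^-$. Put $\nu_a=mG_{aa}\in(0,1]$, so that $\mu=V^{-1}\E\sum_a\nu_a$. The topological charge, and the part of it carried by the soft modes, are the measures
\[
q(f)=\sum_a\gamma_af(x_a),\qquad q_m(f)=\sum_a\gamma_a\nu_af(x_a).
\]

Add an instanton at $x$, with a new row $w$ of $W$. The Schur complement formula shows that $\det(m+D)$ is multiplied by
\[
Q^+(x)=m+wG^-w^\dagger,
\]
and that the new propagator is
\begin{equation}\label{rankone}
G\oplus0+\frac{zz^\dagger\gamma_5}{Q^+(x)},\qquad z=\begin{pmatrix}-iGw^\dagger\\1\end{pmatrix},\qquad m|z|^2=Q^+(x).
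\end{equation}
Its new diagonal element is $1/Q^+(x)$. For an anti-instanton we define $Q^-(x)$ in the same way from $G^+$. Let $\E_g$ be the average over the color factors of the added pseudoparticle. We introduce the fields
\[
u^\pm(x)=\E_g\log Q^\pm(x),\qquad \theta=\tfrac12(u^--u^+).
\]
They obey $-t\le u^\pm(x)\le t+\log CZ(x)$. Equation (\ref{rankone}) gives the following at once.

\begin{lemma}\label{mono}
Adding an instanton increases $q_m$ by a probability measure. It increases $G^+$ and decreases $G^-$ as quadratic forms, and hence it increases $\theta$ everywhere. Adding an anti-instanton has the opposite effects.
\end{lemma}

Exchanging the two kinds of pseudoparticles preserves the ensemble and reverses the signs of $q$, $q_m$ and $\theta$. We call this symmetry parity.

We use two standard tools. The first is the Mecke formula \cite{LP}: for a function $\Phi$ of an instanton and the configuration $\omega$,
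\[
\E\sum_i\Phi(x_i,\omega)=\frac n2\int dx\,\E\,\E_g\,\Phi(x,\omega\cup x).
\]
The second is the entropy inequality. If $\PP'$ has relative entropy $S$ with respect to $\PP$, then
\begin{equation}\label{ent}
\E'X\le S+\log\E e^X,\qquad\mbox{in particular}\quad \E'q(\sigma)\le S+n\int(\cosh\sigma-1).
\end{equation}

By translation invariance and the Mecke formula,
\[
\E e^{u^\pm}\le\E\E_gQ^\pm\le m+C\Sigma,\qquad \E e^{-u^\pm}\le\E\E_g(1/Q^\pm)=\Sigma/n.
\]
The product of the two left-hand sides is at least 1. Therefore
\begin{equation}\label{base}
cm\le\mu\le n,\qquad \E e^{\theta(x)}\le C\,\Sigma(m).
\end{equation}

\section{The Axial Ward Identity}

For an instanton added at $x$ and a real function $c(y)$, define
\[
J^+_x[c]=\frac{{\rm Re}\sum_jc(y_j)\,w_j\,(G^-w^\dagger)_j}{Q^+(x)},
\]
and define $J_x^-[c]$ likewise. For a smooth function $f$ put
\[
c_x(y)=(x-y)\cdot\nabla f(x),\qquad e_x(y)=f(x)-f(y)-\tfrac12(x-y)\cdot\big(\nabla f(x)+\nabla f(y)\big),
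\]
where $x-y$ is the shortest displacement. The function $e_x(y)$ is the error of the trapezoidal rule. It is bounded by $|x-y|^3$ times the maximum of $|\nabla^3f|$ on the segment from $y$ to $x$. Finally, $\partial_x^\pm\Psi$ denotes the change of an observable $\Psi$ when a pseudoparticle of charge $\pm1$ is added at $x$.

\begin{lemma}\label{ward}
If $\Psi$ has finite moments, then
\begin{align}
\cE(\Psi,f)&\equiv\E\Big[\Psi\Big(q(f)-q_m(f)+\frac n2\int\theta\,\Delta f\Big)\Big]\nonumber\\
&=\frac n4\sum_\pm\pm\int dx\;\E\E_g\Big(\Psi\,J_x^\pm[e_x]+(\partial_x^\pm\Psi)\,J_x^\pm[c_x+e_x]\Big).\label{wardeq}
\end{align}
\end{lemma}

\begin{proof}
Let $J_{ij}=\partial\log\det(m+D)/\partial\log s_{ij}$ at fixed $g$. Regard either $i$ or $j$ as the last pseudoparticle added. Then $J_{ij}=\partial\log Q/\partial\log s_{ij}$, and these are the coefficients of $c$ in $J^\pm[c]$. In particular $\sum_jJ_{ij}=1-\nu_i$ and $\sum_iJ_{ij}=1-\nu_j$. Since $e_x(y)=-e_y(x)$,
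\[
q(f)-q_m(f)=\sum_{ij}J_{ij}\big(f(x_i)-f(y_j)\big)=\frac12\sum_a\gamma_a\,J_{x_a}^{\gamma_a}[c_{x_a}+e_{x_a}].
\]
Multiply by $\Psi$ and apply the Mecke formula, which replaces $\Psi$ by $\Psi+\partial_x^\pm\Psi$. The Gaussian overlap satisfies $\nabla_x\log s=-(x-y)$, so
\begin{equation}\label{gradient}
J_x^\pm[c_x]=-\nabla f(x)\cdot\nabla_x\log Q^\pm(x).
\end{equation}
An integration by parts turns the term $\Psi J^\pm_x[c_x]$ into $\E[\Psi\int u^\pm\Delta f]$. The other terms form the right-hand side of (\ref{wardeq}).
\end{proof}

If the right-hand side is dropped, (\ref{wardeq}) says that $-\frac12n\bar\rho^2\Delta\theta=q-q_m$. For comparison, the singlet field of the chiral Lagrangian, continued to imaginary angles, obeys $-\frac12F^2\Delta\theta=q-m\Sigma_0\sinh\theta$. This is the sense in which $F^2=n\bar\rho^2$. The comparison is not used in the proofs.

To bound the right-hand side we need the following lemma, which is proved in Appendix A.

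\begin{lemma}\label{gauss}
Let $g$ be a standard complex Gaussian row vector, let $B\ge0$ and let $c$ be Hermitian. Put $Q=m+gBg^\dagger$, $\bar Q=m+\tr B$ and $J={\rm Re}(gcBg^\dagger)/Q$. Then, with an absolute constant $C$,
\begin{enumerate}
\item[(a)] $\E_g\log Q\ge\log\bar Q-C$;
\item[(b)] $\E_g|J|\le C(\tr cBc/\bar Q)^{1/2}\le C\|c\|$;
\item[(c)] $|\E_g(J\,\Xi/Q)|\le C\|c\|\,\big(\log(e\bar Q/m)\big)^{1/2}\,\E_g(\Xi/Q)$ whenever $\Xi=a_0+gAg^\dagger$ with $a_0\ge0$ and $A\ge0$.
\end{enumerate}
\end{lemma}

It applies to $J_x^\pm[c]$ with $B=s^{1/2}G^\mp s^{1/2}$, where $s$ and $c$ are viewed as diagonal matrices.

We now fix a smooth, nonnegative, radially nonincreasing function $\eta\ne0$ supported in $B_{1/2}$, and set $\varphi=\eta*\eta$. We write $\varphi_r(x)=\varphi(x/r)$, $\eta_r(x)=\eta(x/r)$ and $f_3(x)=\sup_{|y-x|\le\ell}|\nabla^3f(y)|$.

\begin{lemma}\label{error}
Let $f$ be supported in $B_{1/4m}$, with derivatives of order at most three bounded by $C$. Assume either
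\begin{enumerate}
\item[(i)] $|\partial_x^\pm\Psi|\le H_x^\pm$, where $H_x^\pm$ does not depend on the new color factors, or
\item[(ii)] $\Psi=\sum_i\varphi(x_i)\nu_i$ and $H_x^\pm=\E_g|\partial_x^\pm\Psi|$.
\end{enumerate}
Then for every $p>1$,
\begin{align*}
|\cE(\Psi,f)|\le{}&Ct^{3/2}\,\E|\Psi|\int f_3+C\int\big(t|\nabla f|+t^2f_3\big)\,\E(H_x^++H_x^-)\\
&+C_p\,m^{20}\big(1+\|\Psi\|_p+\sup_{x,\pm}\|H_x^\pm\|_p\big).
\end{align*}
\end{lemma}

\begin{proof}
Split $c_x$ and $e_x$ into a near part, $|x-y|\le\ell$, and a far part. The near parts are bounded by $\ell|\nabla f(x)|$ and $\ell^3f_3(x)$. Lemma \ref{gauss}(b) then gives the first term, and also the second term in case (i).

In case (ii), (\ref{rankone}) shows that $\partial_x^\pm\Psi=\pm\Xi/Q^\pm$ with $\Xi$ as in Lemma \ref{gauss}(c), and that $|\partial_x^\pm\Psi|\le C$. Since $\bar Q\le m+Z(x)/m$, the logarithm in (c) is at most $4t$ unless $Z(x)>1/m$. That event has probability at most $Ce^{-1/m}$, and its contribution is absorbed in the last term.

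A far part $c$ is bounded by $C(1+|x-y|)^3$. It vanishes for $|x-y|\le\ell_x\equiv\max(\ell,{\rm dist}(x,B_{1/4m}))$. From $G_{aa}\le1/m$ and $\bar Q\ge m$ we get
\[
\E_g|J_x^\pm[c]|\le\frac Cm\sum_a|c(x_a)|\,e^{-|x-x_a|^2/4}\le\frac Cm\,e^{-\ell_x^2/8}Z(x).
\]
As $\int e^{-\ell_x^2/8}dx\le Cm^{45}$, H\"older's inequality completes the proof.
\end{proof}

A first consequence is that the soft modes carry all of the topological charge in a large ball, up to a capacitance term.

\begin{lemma}\label{charge}
Let $\ell\le r\le1/8m$. Let $f$ be supported in $B_{2r}$, with $|\nabla^jf|\le Cr^{-j}$ for $0\le j\le3$. For all $p<\infty$,
\[
\|q(f)-q_m(f)\|_p\le C_p\,t\,r^{d-2},\qquad \|q_m(f)\|_p\le C_p\,(r^{d/2}+t\,r^{d-2}).
\]
\end{lemma}

\begin{proof}
Let $Y=q(f)-q_m(f)$ and $\Psi=Y^{2k-1}$. By Lemma \ref{mono}, $|\partial_x^\pm Y|\le C$, so (i) holds with $H=C_k(1+|Y|)^{2k-2}$. Also $\|\int\theta\Delta f\|_{2k}\le C_ktr^{d-2}$. With $A=1+\|Y\|_{2k}$, Lemma \ref{error} gives
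\[
\E Y^{2k}\le C_k\big(A^{2k-1}\,t\,r^{d-2}+A^{2k-2}\,t\,r^{d-1}\big).
\]
Since $d\ge3$, we have $tr^{d-1}\le(tr^{d-2})^2$, and the first bound follows. The second follows from $\|q(f)\|_p\le C_pr^{d/2}$.
\end{proof}

Our main test function is a truncated Coulomb potential. The function $\varphi$ is radially nonincreasing, so $\nabla\varphi=-x\,k(x)$ with a smooth $k\ge0$ supported in $B_1$. We normalize $\eta$ so that $\int k=1$. Put $k_r(x)=r^{-d}k(x/r)$ and $\theta_r=\int k_r\theta$. For $2\ell\le r_0\le R$ define
\begin{equation}\label{coulomb}
f=\int_{r_0}^Rr^{1-d}\,\varphi_r\,dr.
\end{equation}
This function is supported in $B_R$ and has a nonnegative Fourier transform. It satisfies
\[
|\nabla^jf|\le C(r_0+|x|)^{2-d-j}\quad(j\le3),\qquad f_3\le C(r_0+|x|)^{-1-d}.
\]
From $r\partial_rk_r=r^{2-d}\Delta\varphi_r$ we obtain $-\Delta f=k_{r_0}-k_R$. Hence
\begin{equation}\label{poisson}
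\frac n2\,\E\big[\Psi(\theta_{r_0}-\theta_R)\big]=\E\big[\Psi\big(q(f)-q_m(f)\big)\big]-\cE(\Psi,f).
\end{equation}
For $d=4$, the integral (\ref{coulomb}) taken over $(0,\infty)$ is the Green function $1/(4\pi^2|x|^2)$. It bounds $f$ from above, and differs from $f$ by $O(R^{-2})$ for $|x|\ge r_0$. Therefore
\begin{equation}\label{fsquare}
\int f^2=n\delta\log(R/r_0)+O(1)\qquad(d=4).
\end{equation}

\section{Lower Bound on the Chiral Condensate}

In this section $d=4$ and $b=\min(1,\delta^{-1/2})$. In both regimes of Theorem \ref{th1},
\begin{equation}\label{algebra}
b^2\delta\le1,\qquad (2b-b^2)\,\delta\alpha=1-\alpha,\qquad 1/b+b\delta=1/\alpha.
\end{equation}
Suppose that $\mu\le m^{\alpha+\epsilon}$ for some $\epsilon\in(0,1)$, along a sequence of masses $m\to0$ and sizes $L\ge1/m$. We derive a contradiction by placing a cloud of topological charge around the origin.

Take $r_0=t$ and $R=m^{-\alpha/2}$ in (\ref{coulomb}), and let $h=2bf/n$. Then $\sup h\to0$. Let $\PP_h$ be the ensemble with densities $\frac n2(1\pm h)$. Its density with respect to $\PP$ is $\Psi_h=\prod_a(1+\gamma_ah(x_a))$. Its relative entropy $S_h$ and, for fixed $p>1$, its norms are
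\begin{equation}\label{tilt}
S_h=(1+o(1))\,\frac n2\int h^2,\qquad \log\|\Psi_h\|_p=(1+o(1))\,(p-1)\,\frac n2\int h^2.
\end{equation}
By (\ref{fsquare}),
\[
S_h=b^2\delta\alpha t+o(t),\qquad \frac2n\,\E_hq(f)=2\int hf=2b\delta\alpha t+o(t).
\]

Since $\partial_x^\pm\Psi_h=\pm h(x)\Psi_h$, Lemma \ref{error} gives $\cE(\Psi_h,f)=O(\sqrt t)$. The ensemble $\PP_h$ is obtained from $\PP$ by adding instantons and deleting anti-instantons. Lemma \ref{mono} and parity therefore give $\E_h\theta_R\ge\E\theta_R=0$. From (\ref{poisson}),
\begin{equation}\label{lower}
\E_h\theta_{r_0}\ge2b\delta\alpha t-\frac2n\,\E_hq_m(f)-o(t).
\end{equation}

Next we show that there are too few soft modes to screen the cloud. We have $q_m(f)=\int_{r_0}^Rr^{-3}X_r\,dr$ with $X_r=q_m(\varphi_r)$. Fix $r$, and let $h'$ be $h$ set to zero inside $B_{r/t}$. To pass from $\PP_{h'}$ to $\PP_h$ one adds or deletes on average at most $Cr^2/t^2$ pseudoparticles. By Lemma \ref{mono},
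\[
\E_hX_r\le\E_{h'}X_r+Cr^2/t^2.
\]
The formulas (\ref{tilt}) also hold for $h'$, and $\frac n2\int h'^2\le2b^2\delta\log(Rt/r)\le2\log(Rt/r)$.

Put $A=(R/r)^2m^{-\epsilon/2}$ and $\kappa=\epsilon/8$, and use $\Psi_{h'}\le A+A^{-\kappa}\Psi_{h'}^{1+\kappa}$. H\"older's inequality gives, for some $p=p(\kappa)<\infty$,
\[
\E_{h'}|X_r|\le A\,\E|X_r|+A^{-\kappa}\,\|\Psi_{h'}\|_{1+\kappa+\kappa^2}^{1+\kappa}\,\|X_r\|_p.
\]
The first term is at most $CA\mu r^4\le Cm^{\epsilon/2}r^2$. In the second term, $\|X_r\|_p\le C_ptr^2$ by Lemma \ref{charge}, and $A^{-\kappa}=(R/r)^{-2\kappa}m^{4\kappa^2}$. Since $R^2\le1/m$,
\[
\|\Psi_{h'}\|_{1+\kappa+\kappa^2}^{1+\kappa}\le(R/r)^{2\kappa(1+\kappa)^2}m^{-o(1)}\le(R/r)^{2\kappa}m^{-3\kappa^2-o(1)}.
\]
The second term is thus at most $m^{\kappa^2-o(1)}r^2$. These bounds are uniform in $r$, so $\E_hq_m(f)\le o(1)$.

Finally, (\ref{base}), Jensen's inequality, (\ref{ent}) and (\ref{lower}) give
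\[
\log C\Sigma\ge\log\E e^{\theta_{r_0}}\ge\E_h\theta_{r_0}-S_h\ge(1-\alpha)t-o(t).
\]
This contradicts $\mu\le m^{\alpha+\epsilon}$. We have proved that $\mu\ge m^{\alpha+o(1)}$.

\section{The Neighborhood of a Soft Mode}

For the upper bounds we view the ensemble from the position of a soft mode. In this section $d=3$ or $4$. Let
\[
\Psi=\sum_i\varphi(x_i)\nu_i,\qquad d\PP'=\frac{\Psi\,d\PP}{\E\Psi},\qquad M=\log\frac\Psi m,\qquad \cL=\log\frac1\mu.
\]
Here $\E\Psi=\frac\mu2\int\varphi\ge cm$ and $\Psi\le CZ(0)$. An overwhelming event therefore remains overwhelming under $\PP'$. Its complement contributes $o(1)$ to the $\PP'$ average of any variable whose moments are polynomial in $1/m$.

The event $Z(0)\le t^2$ is overwhelming. Hence the relative entropy $S=\E'\log(\Psi/\E\Psi)$ satisfies
\begin{equation}\label{entropy}
0\le S\le\cL+O(\log t)\le Ct,\qquad \E'M=S+t-\cL+O(1).
\end{equation}
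Moreover $M\le2t$ on that event, and $\PP'(M<-s)\le Ce^{-s}$ for all $s>0$.

The Ward identity is useful only at distances large compared with $\sqrt t$. The next lemma takes us from the origin out to such distances.

\begin{lemma}\label{flat}
For fixed $K\ge40$ and $r_0=K\sqrt t$, we have $\E'\theta_{r_0}\ge\E'M-o(t)$.
\end{lemma}

The reason is that each anti-instanton imposes one linear condition on a soft mode. A region where the mode is large must then contain enough instantons on which it is large, and this excludes sharp peaks. The counting statement is as follows. It is proved in Appendix B.

\begin{lemma}\label{count}
Fix $K',\epsilon>0$. With overwhelming probability there do not exist a nonempty set $\cI$ of instantons and a set $\cJ$ of anti-instantons, both in $B_{K'\sqrt t}$, and numbers $\psi_i$ with $e^{-3t}\le|\psi_i|^2\le e^{3t}$, such that $|\cJ|\ge|\cI|+\epsilon t^{d/2}$ and
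\begin{equation}\label{cancel}
\Big|\sum_{i\in\cI}\overline W_{ij}\psi_i\Big|^2\le e^{-\epsilon t}\sum_{i\in\cI}s_{ij}|\psi_i|^2\qquad\mbox{for all }j\in\cJ.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{flat}]
Rescale the large coordinates by $\xi_i=x_i/\sqrt t$ and $\zeta_j=y_j/\sqrt t$. For $\zeta\in\mathbb R^d$ put
\[
v_i=\frac{\log G_{ii}-M}t,\qquad v(\zeta)=\max_{x_i\in B_t}\Big(v_i-\frac12|\zeta-\xi_i|^2\Big).
\]
In steps 1--3 we prove that, in $\PP'$ probability,
\begin{equation}\label{claim}
\sup_{|\zeta|\le K}|v(\zeta)|\to0,\qquad t^{-d/2}\sum_{|\xi_i|\le K}|v_i|\to0.
\end{equation}

{\it Step 1: typical configurations.} We have
\[
\PP'(\nu_i>t^5\Psi\mbox{ for some }x_i\in B_t)\le\frac{t^{-5}}{\E\Psi}\,\E\sum_{x_i\in B_t}\nu_i\le\frac Ct.
\]
With $\PP'$ probability tending to one, it follows that $M\ge-\log t$, that $v_i\le5t^{-1}\log t$ for all $x_i\in B_t$, and that $v_i\ge-3t^{-1}\log t$ for some $x_i\in B_1$. The last statement uses $Z(0)\le t^2$.

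The following events are overwhelming. The ball $B_t$ contains at most $t^5$ pseudoparticles, and $|g_{ij}|\le t$ for all pairs in it. In addition,
\[
\sum_{x_i\notin B_t,\;y_j\in B_{t/2}}|W_{ij}|^2\le m^2,\qquad \sum_j|W_{ij}|^2\le\frac1m\quad\mbox{for all }x_i\in B_t.
\]
The second bound implies $G_{ii}\ge m^2/2$, and so $v_i\ge-5$. Lastly, the number of points of either kind in a fixed rescaled cube is within any fixed relative error of its mean, with probability $1-O(e^{-ct^{d/2}})$.

Suppose that (\ref{claim}) fails. By a diagonal argument there is a sequence of configurations, with $m\to0$, along which one of the two quantities stays away from zero, and which has these further properties. The statements above hold. The conclusion of Lemma \ref{count} holds eventually for each rational $K',\epsilon$. The measures $t^{-d/2}\sum\delta_{\xi_i}$ and $t^{-d/2}\sum\delta_{\zeta_j}$ converge vaguely to $n/2$ times Lebesgue measure.

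The functions $U=v+|\zeta|^2/2$ are convex, and $-|\zeta|^2/2-o(1)\le v\le o(1)$ on compact sets. Along a subsequence they converge locally uniformly to $U_\infty=v_\infty+|\zeta|^2/2$, where $v_\infty\le0=v_\infty(0)$.

{\it Step 2: a Monge--Amp\`ere inequality.} For each configuration draw a complex Gaussian vector $\psi$ with covariance $G^+$. Since $W^\dagger G^+W\le m$, the sum $\sum_{x_i\in B_t}\overline W_{ij}\psi_i$ has variance at most $4m$ for $y_j\in B_{t/2}$. By a union bound we can fix $\psi$ such that
\[
t^{-6}G_{ii}\le|\psi_i|^2\le t\,G_{ii}\quad(x_i\in B_t),\qquad
\Big|\sum_{x_i\in B_t}\overline W_{ij}\psi_i\Big|^2\le tm\quad(y_j\in B_{t/2}).
\]

Let $\cB$ be a closed ball on which $v_\infty>-1$, and let $\epsilon>0$ be rational with $v_\infty>-1+3\epsilon$ on $\cB$. Let $\cJ=\{j:\zeta_j\in\cB\}$. Let $\cI$ be the set of instantons in $B_t$ for which
\begin{equation}\label{near}
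v_i-\tfrac12|\zeta-\xi_i|^2\ge v(\zeta)-2\epsilon\quad\mbox{for some }\zeta\in\cB.
\end{equation}
For small $m$ these instantons have $v_i\ge-1$, and $\xi_i$ is within distance 2 of $\cB$. So $|\psi_i|^2$ lies in the range required by Lemma \ref{count}.

For $j\in\cJ$ put $V_j=e^{M+tv(\zeta_j)}$, so that $V_j\ge t^{-1}me^{3\epsilon t}$. Each instanton in $B_t$ that is not in $\cI$ has $|W_{ij}\psi_i|^2\le t^3e^{-2\epsilon t}V_j$. The left-hand side of (\ref{cancel}) is therefore at most $t^Ce^{-2\epsilon t}V_j$. The maximizer in $v(\zeta_j)$ belongs to $\cI$, so $\sum_{\cI}s_{ij}|\psi_i|^2\ge ct^{-6}V_j$. Thus (\ref{cancel}) holds, and Lemma \ref{count} gives
\begin{equation}\label{hall}
|\cI|\ge\Big(\frac n2|\cB|-\epsilon-o(1)\Big)\,t^{d/2}.
\end{equation}

On the other hand, (\ref{near}) implies $U(\zeta')\ge U(\zeta)+\xi_i\cdot(\zeta'-\zeta)-2\epsilon$ for all $\zeta'$. Every limit point of the $\xi_i$ with $i\in\cI$ thus lies in the compact set of $2\epsilon$-subgradients of $U_\infty$ at points of $\cB$. As $\epsilon\to0$ these sets decrease to the subdifferential image $\partial U_\infty(\cB)$. Vague convergence and (\ref{hall}) now give
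\[
|\partial U_\infty(\cB)|\ge|\cB|.
\]

{\it Step 3: the maximum principle.} We use Alexandrov's theorem \cite[Theorem 14.25]{Villani}. At almost every $\zeta$ there is a matrix $\nabla^2U_\infty(\zeta)\ge0$ such that every subgradient at $\zeta+\zeta'$ equals $\nabla U_\infty(\zeta)+\nabla^2U_\infty(\zeta)\zeta'+o(|\zeta'|)$. Its trace is the absolutely continuous part of the nonnegative measure $\Delta U_\infty$.

Applied to small balls, step 2 gives $\det\nabla^2U_\infty\ge1$ almost everywhere on the open set $\{v_\infty>-1\}$. By the arithmetic-geometric mean inequality, $\Delta U_\infty\ge d$ there, so $v_\infty$ is subharmonic there. The set $\{v_\infty=0\}$ is then open as well as closed, and it contains the origin. Hence $v_\infty\equiv0$, which is the first half of (\ref{claim}).

Now take $\cB=\{|\zeta|\le K\}$. The members of $\cI$ satisfy $|v_i|\le2\epsilon+o(1)$ and $|\xi_i|\le K+2\sqrt\epsilon+o(1)$. By (\ref{hall}) they include all but $O_K(\sqrt\epsilon\,t^{d/2})$ of the instantons with $\xi_i\in\cB$. Since $\epsilon$ is arbitrary, the second half of (\ref{claim}) also holds along our sequence. This contradiction proves (\ref{claim}).

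{\it Step 4: averages.} Outside the complement of an overwhelming event, the two quantities in (\ref{claim}) and $\sum_ik_{r_0}(x_i)$ are bounded by a constant depending on $K$, apart from the effect of the negative tail of $M$, which is exponentially small. We may therefore take averages. By Lemma \ref{gauss}(a), $u^-(y)\ge M+tv(y/\sqrt t)-C$. Also $\sum_ik_{r_0}(x_i)\to n/2$. Thus
\[
\E'\!\int k_{r_0}u^-\ge\E'M-o(t),\qquad \E'\sum_ik_{r_0}(x_i)\log G_{ii}\ge\frac n2\,\E'M-o(t).
\]

It remains to replace $\log G_{ii}$ by $-u^+$. Since $\partial_x^+\Psi\ge0\ge\partial_x^-\Psi$, the Mecke formula gives, for any bounded $\sigma$,
\begin{equation}\label{influence}
\E[\Psi\,q(\sigma)]=\frac n2\int\sigma(x)\,\E(H_x^++H_x^-)\,dx.
\end{equation}
Using the Mecke formula again, together with $\log Q^+\ge-t$, we find
\begin{align*}
\E'\sum_ik_{r_0}(x_i)\log G_{ii}&=-\frac n{2\E\Psi}\int k_{r_0}\,\E\E_g\big[(\Psi+\partial_x^+\Psi)\log Q^+(x)\big]\\
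&\le-\frac n2\,\E'\!\int k_{r_0}u^++t\,\E'q(k_{r_0}).
\end{align*}
Inequality (\ref{ent}) with $\sigma=t^{5/4}k_{r_0}$ gives $\E'q(k_{r_0})\le Ct^{-1/4}$. Hence $-\E'\int k_{r_0}u^+\ge\E'M-o(t)$. Averaging this with the bound on $u^-$ proves the lemma.
\end{proof}

\section{Upper Bound on the Chiral Condensate}

We apply (\ref{poisson}) with the weight $\Psi$ of section 5, with $r_0=K\sqrt t$ and with $r_0\le R\le1/8m$. The constants $C$ in this section do not depend on $K$. By parity, any observable $X$ that is odd under parity satisfies
\begin{equation}\label{odd}
\E[\Psi X]=\tfrac12\,\E[q_m(\varphi)X].
\end{equation}
There are three terms to estimate.

{\it The screening term} has a definite sign. By translation invariance, $\E[q_m(\varphi)q_m(f)]$ is a positive multiple of the sum of $\hat\varphi(p)\hat f(p)\,\E|\hat q_m(p)|^2$ over the momenta $p$ of the box. Both Fourier transforms are nonnegative, so
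\[
\E'q_m(f)\ge0.
\]

{\it The boundary term} is controlled by (\ref{odd}), translation invariance and Lemma \ref{charge}:
\[
\E[\Psi\theta_R]=\tfrac12\,\E\big[q_m(\varphi*k_R)\,\theta(0)\big]\le Ct\,(R^{-d/2}+tR^{-2}).
\]

{\it The error term} is estimated by Lemma \ref{error}(ii) and (\ref{influence}). With $\sigma(x)=t(r_0+|x|)^{1-d}$ on $B_{2R}$ and $\sigma=0$ elsewhere,
\[
|\cE(\Psi,f)|/\E\Psi\le Ct/K+C\,\E'q(\sigma)+o(1).
\]

Combining these bounds with Lemma \ref{flat} and (\ref{entropy}), we obtain for $d=3,4$
\begin{equation}\label{master}
S+t-\cL\le\frac2n\,\E'q(f)+\frac{Ct}\mu\,(R^{-d/2}+tR^{-2})+C\,\E'q(\sigma)+\frac{Ct}K+o(t).
\end{equation}

Now let $d=4$ and $R=t\mu^{-1/2}$. Up to the factor $t$ this is the pion Compton wavelength, and by (\ref{base}) it lies in the allowed range. The second term on the right of (\ref{master}) is then $O(1)$. Since $\sup K\sigma\to0$ and $\int\sigma^2\le Ct/K^2$, inequality (\ref{ent}) applied to $K\sigma$ gives $\E'q(\sigma)\le Ct/K$. Applied to $2bf/n$, with $b$ as in section 4, it gives
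\[
\frac{2b}n\,\E'q(f)\le S+b^2\delta\cL+o(t),
\]
where we used (\ref{fsquare}). Since $b\le1$ and $S\le\cL+o(t)$, we conclude from (\ref{algebra}) that
\[
t\le\cL+(1/b-1)S+b\delta\cL+Ct/K+o(t)\le\cL/\alpha+Ct/K+o(t).
\]
Letting $m\to0$ and then $K\to\infty$ gives $\mu\le m^{\alpha-o(1)}$.

The last step shows where the freezing transition comes from. Because $\nu_i\le1$, the entropy of the charge cloud around a soft mode cannot exceed $\cL+o(t)$. For $\delta>1$ the optimal cloud would need more than this.

To pass to the spectrum, write $\mu(m)=V^{-1}\E\sum_km^2/(m^2+\lambda_k^2)$. Comparing term by term, we have for $m\le\lambda$
\begin{equation}\label{tauber}
\mu(m)-2(m/\lambda)^2\mu(\lambda)\le\cN(\lambda)\le2\mu(\lambda).
\end{equation}
Take $m=\lambda^{1+\epsilon}$ with small $\epsilon>0$. Since $\alpha<2$, the left-hand side is $\lambda^{\alpha(1+\epsilon)+o(1)}$. This completes the proof of Theorem \ref{th1}.

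\section{Nonzero Temperature}

In this section $d=3$. The second and fourth moments of $q(\varphi_r)$ show that $\E|q(\varphi_r)|\ge cr^{3/2}$. By Lemma \ref{charge},
\[
C\mu r^3\ge\E|q_m(\varphi_r)|\ge cr^{3/2}-Ctr.
\]
Choosing $r$ to be a large multiple of $t^2$ gives $\mu\ge ct^{-3}$. In particular, $\cL$ and $S$ are $O(\log t)$.

For the upper bound we take $R=t^2$ in (\ref{master}). Here $\int\sigma^2\le Ct^{3/2}$, and (\ref{ent}) applied to $t^{-3/4}\sigma$ gives $\E'q(\sigma)=o(t)$. From $\varphi_r=r^{-3}\eta_r*\eta_r$, (\ref{odd}) and translation invariance,
\[
\E[\Psi q(f)]=\frac12\int_{r_0}^Rr^{-5}\,\E\big[q_m(\varphi*\eta_r)\,q(\eta_r)\big]\,dr.
\]
The variable $X=q_m(\varphi*\eta_r)$ has $\|X\|_1\le C\mu r^3$. For $r\le t^2$, Lemma \ref{charge} gives $\|X\|_2\le Ctr$. The average under the integral is therefore at most
\[
\|X\|_1^{7/8}\,\|X\|_2^{1/8}\,\|q(\eta_r)\|_{16}\le C\mu^{7/8}t^{1/8}r^{17/4}.
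\]
It follows that $\E'q(f)\le Ct(\mu t^3)^{-1/8}$. For a large fixed $K$ and small $m$, (\ref{master}) becomes
\[
\tfrac12\le C(\mu t^3)^{-1/8}+C(\mu t^3)^{-1}.
\]
Hence $\mu\le Ct^{-3}$. Theorem \ref{th2} follows from (\ref{tauber}) with $m=\lambda^2$.

\section{General Color Factors}

We now prove Theorem \ref{th3}, so $d=4$, and constants may depend on $\sup|g|$. The symbol $\E_g$ denotes the average over the orientation of the added pseudoparticle. Lemmas \ref{mono} and \ref{ward} and equation (\ref{poisson}) hold with the same proofs. Parity and Lemma \ref{gauss} are no longer available. We replace them by cruder bounds, which suffice on a shorter range of scales.

Let $b=\min(1,(2000\delta)^{-1/2})$ and $0<\epsilon<\min(1/200,\,b\delta/20)$. Suppose that $\Sigma(m)\le m^{-\epsilon}$ along a sequence $m\to0$.

For a function with $|c(y)|\le(1+|x-y|)^3$, let $w_c$ be the row with entries $c(y_j)w_j$. By the Cauchy--Schwarz inequality,
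\[
w_cG^-w_c^\dagger\le CZ(x)\sum_je^{-|x-y_j|^2/8}G_{jj},\qquad
|J_x^+[c]|\le\Big(\frac{w_cG^-w_c^\dagger}{Q^+(x)}\Big)^{1/2}\le\frac{|w_c|}m.
\]
The first quantity has mean at most $Ct^2\Sigma+m$, and $\E\E_g(1/Q^+)\le2\Sigma/n$. The same holds for anti-instantons. For small $m$ we obtain
\[
\E e^{\pm\theta(x)}\le m^{-2\epsilon},\qquad \|J_x^\pm[c]\|_1\le m^{-2\epsilon},\qquad \|J_x^\pm[c]\|_2\le C/m.
\]

Take $r_0=m^{-1/10}$, $R=m^{-1/5}$ and $h=2bf/n$. By (\ref{tilt}), $S_h=b^2\delta t/5+o(t)$ and $\|\Psi_h\|_{100}\le m^{-1/100}$. For any variable $X$, H\"older's inequality gives
\[
\E_h|X|\le m^{-1/100}\,\|X\|_1^{49/50}\,\|X\|_2^{1/50}.
\]
Thus $\E_h\E_g|J_x^\pm[c]|\le m^{-1/20}$. The near parts of (\ref{wardeq}) contribute at most $Cm^{-1/20}\int(f_3+h|\nabla f|)\le Cm^{-1/20}/r_0$. The far parts are negligible, as in Lemma \ref{error}. Hence $\cE(\Psi_h,f)\to0$.

The variable $X=q_m(f)$ has $\|X\|_1\le C\mu R^4\le Cm^{1/5-\epsilon}$ and $\|X\|_2\le CR^4$. So $\E_h|q_m(f)|\to0$ as well. By Lemma \ref{mono} and Jensen's inequality, $\E_h\theta_R\ge\E\theta_R\ge-2\epsilon t$. As in section 4,
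\[
2\epsilon t\ge\log\E e^{\theta_{r_0}}\ge\E_h\theta_{r_0}-S_h\ge(2b-b^2)\,\delta t/5-2\epsilon t-o(t).
\]
This contradicts the choice of $\epsilon$ and proves Theorem \ref{th3}.

\section{Conclusions}

We have determined the singularity of the Dirac spectrum at zero virtuality in a quenched instanton liquid with Gaussian overlaps and Gaussian color factors. At zero temperature it is a power at every density. To first order in $\delta$ the exponent reproduces the logarithm of \cite{OTV}. It agrees with \cite{Sharpe} for $\delta\le1$, and it freezes for $\delta>1$. At nonzero temperature the long-distance problem is three-dimensional, and $\cN(\lambda)$ vanishes only as $|\log\lambda|^{-3}$. This is the integrated form of a density $1/(\lambda\log^4\lambda)$.

The results concern this model and not Yang--Mills theory. The Gaussian shape of the overlap is essential in (\ref{gradient}). The exponential overlaps of \cite{Kovacs} and the orthonormalized basis of \cite{ST1,ST2} are therefore not covered. Sea quarks are not covered either, because a fermion determinant changes by a factor of order one when a pseudoparticle is added, and the right-hand side of (\ref{wardeq}) is then not small. The exponent depends on the model only through $\chi/F^4$, so it is natural to conjecture that it holds more generally.

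\appendix

\section{Gaussian Averages}

In this appendix we prove Lemma \ref{gauss}. For $\tau>0$,
\[
p(\tau)\equiv\E_ge^{-\tau Q}=\frac{e^{-\tau m}}{\det(1+\tau B)}\le\frac1{1+\tau\bar Q}.
\]
Taking $\tau=1/(\epsilon\bar Q)$ shows that $Q\le\epsilon\bar Q$ with probability at most $e\epsilon$. This gives (a). Together with $Q\ge m$ it also gives
\begin{equation}\label{inverse}
\E_gQ^{-3/4}\le C\bar Q^{-3/4},\qquad \E_g(1/Q)\le C\bar Q^{-1}\log(e\bar Q/m).
\end{equation}
The Cauchy--Schwarz inequality gives $|J|\le(gcBcg^\dagger)^{1/2}Q^{-1/2}$. Part (b) follows by H\"older's inequality with exponents $3$ and $3/2$.

For (c), write $Q^{-2}=\int_0^\infty\tau e^{-\tau Q}d\tau$. With the weight $e^{-\tau Q}$, the vector $g^\dagger$ is Gaussian with covariance $\Gamma=(1+\tau B)^{-1}$. We have $0\le\Gamma\le1$ and $\tau B\Gamma=1-\Gamma$. By Wick's theorem,
\[
\E_g\frac{\Xi\,gcBg^\dagger}{Q^2}=\int_0^\infty p(\tau)\Big[(a_0+\tr A\Gamma)\,\tr c(1-\Gamma)+\tr A\Gamma c(1-\Gamma)\Big]d\tau.
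\]
For $c=1$ both terms are nonnegative, and the left-hand side is at most $\E_g(\Xi/Q)$. For general $c$, the first term therefore contributes at most $\|c\|\,\E_g(\Xi/Q)$ in absolute value.

The second term is bounded by $\|c\|(\tr A\Gamma)^{1/2}(\tr A)^{1/2}$. Since $\int p\,\tr A\Gamma\,d\tau\le\E_g(\Xi/Q)$ and $\int p\,d\tau=\E_g(1/Q)$, it contributes at most
\[
\|c\|\,\big(\E_g(\Xi/Q)\big)^{1/2}\big(\tr A\;\E_g(1/Q)\big)^{1/2}.
\]
Finally, $(\E_g\Xi)^2\le\E_g(\Xi/Q)\,\E_g(\Xi Q)$ and $\E_g(\Xi Q)=\bar Q\,\E_g\Xi+\tr AB\le2\bar Q\,\E_g\Xi$. Hence $\tr A\le\E_g\Xi\le2\bar Q\,\E_g(\Xi/Q)$. With (\ref{inverse}) this proves (c).

\section{The Counting Lemma}

In this appendix we prove Lemma \ref{count}. With overwhelming probability, the ball $B_{K'\sqrt t}$ contains $N\le C_{K'}t^{d/2}$ pseudoparticles, and $|g_{ij}|\le t$ for all pairs in it. Condition on the positions and put $\kappa=e^{-\epsilon t/2}$.

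There is a fixed set of at most $Ct/\kappa^2$ nonzero complex numbers that approximates every admissible value of $\psi_i$ with relative error at most $\kappa$. Replace $\psi$ by such an approximation $\psi'$. If (\ref{cancel}) holds and $|g_{ij}|\le t$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{i\in\cI}\overline W_{ij}\psi_i'\Big|^2\le2\kappa^2(1+t\sqrt N)^2\sum_{i\in\cI}s_{ij}|\psi_i'|^2\qquad(j\in\cJ).
\]
For fixed $\cI$, $\cJ$ and $\psi'$, the sums on the left are independent complex Gaussian variables with variances $\sum_{\cI}s_{ij}|\psi_i'|^2$. For small $m$, all these inequalities hold with probability at most $(t^5\kappa^2)^{|\cJ|}$.

There are at most $2^N$ choices of $(\cI,\cJ)$, and at most $(Ct/\kappa^2)^{|\cI|}$ choices of $\psi'$. Since $|\cJ|-|\cI|\ge\epsilon t^{d/2}$, the total probability is at most
\[
\exp\big(CN\log t-\epsilon^2t^{1+d/2}\big).
\]
This is smaller than any power of $m$.

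\end{document}
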